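# Local solutions suffice in the SIMP method for two-terminal conductors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorems for the SIMP method concern global solutions of nonconvex subproblems, whereas implementations compute local solutions and raise the exponent gradually. We bound the error of that procedure, whichever local solutions are found, for the minimum-resistance design of a conductor with two terminals. The volume must be large relative to the relaxed optimal resistance, the increments of the exponent must be controlled, and a price is put on material. On any network of unit resistors, continuation up to $p=3$ gives a feasible 0–1 design within a factor 1.9 of the optimum. On planar meshes of bilinear elements, with a larger fixed final exponent, the factor is independent of the mesh and polylogarithmic in the reciprocal of the volume fraction. Counterexamples show that continuation cannot be skipped and that the result fails in plane elasticity.

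## 1 Introduction

Consider the design problem

$$\text{Minimize } f(x)\ \text{ s.t. } \sum_{i=1}^n x_i\le V,\quad x\in\{0,1\}^n, \tag{1}$$

where $0<V\le n$ and $f(x)$ is the compliance or resistance of the structure formed by the elements with $x_i=1$. The SIMP method [2, 12] replaces $f(x)$ by $g_p(x)=f(x^p)$, with the power taken componentwise, and admits intermediate values. We allow a price $\mu\ge0$ on material, so the subproblem is

$$\text{Minimize } \Phi_p(x)=g_p(x)+\mu\sum_{i=1}^n x_i\ \text{ s.t. } \sum_{i=1}^n x_i\le V,\quad x\in[0,1]^n. \tag{2}$$

A *local solution* is a local minimizer of (2) with finite value. We write $f^*$ for the minimum of $f$ over the feasible set of (2). It is a lower bound for (1).

Rietz [9] proved, under uniqueness and derivative bounds, that a finite exponent solves the 0–1 problem. Martínez [7] showed that continuity and strict monotonicity of $f$ suffice if the solution is rounded. Both results require global solutions, and their exponent depends on the problem. Martínez singles out the need for global solutions as the main remaining difficulty.

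In practice one uses *continuation*. Choose $1=p_0<p_1<\dots<p_K$, let $x(1)$ solve the convex problem with $p=1$, and let $x(p_k)$ be any local solution for the exponent $p_k$ such that

$$\Phi_{p_k}(x(p_k))\le\Phi_{p_k}(x(p_{k-1})). \tag{3}$$

Stolpe and Svanberg [10] showed that continuation can miss the global solution and need not lead to a 0–1 design. Their alternative interpolation [11] gives concave subproblems, but with a parameter that grows with the contrast between material and void. Papadopoulos [8] proved that isolated local minimizers of regularized SIMP problems are approximated by finite element ones. We know of no mesh-independent bound on the quality of the 0–1 design that SIMP continuation delivers.

We prove such bounds for conductors with two terminals and a void that does not conduct. For $x\in[0,1]^n$, let $\hat x$ be $x$ *rounded up*: $\hat x_i=1$ if $x_i>0$, and $\hat x_i=0$ otherwise. Put $L=\log(en/V)\ge1$. When $V/f^*$ is large, and for the prices and exponents specified below, the results are the following.

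(a) On any network of unit resistors, continuation up to $p=3$ gives $f(\hat x)\le1.66f^*$ and $\sum\hat x_i\le1.15V$. Starting with a reduced volume gives a feasible point of (1) with $f(\hat x)\le1.9f^*$.

(b) On a rectangle meshed with bilinear elements, without a filter, continuation up to a large exponent $P$ gives $f(\hat x)\le(LP)^Cf^*$ and $\sum\hat x_i\le(1+C/P)V$. Here $C$ is an absolute constant.

The network problem is NP-hard. Chan, Lau, Schild, Wong and Zhou [4] proved this and designed a randomized rounding algorithm for it. Its ratio is 8, which they note can be lowered below 5, and a variant has ratio $2+O(\varepsilon)$ for large volumes. Thus, for large volumes, every admissible run of SIMP has a better ratio than the one proved in [4]. We make no claim about running time.

The proofs use second-order optimality. Too much grey material allows the current to be redistributed along a direction of negative curvature. Without the bounds $x_i\le1$, perturbations along loops are known to force optimal networks to be trees [1, 3, 5]. With these bounds, solid elements stabilize grey loops, and we must measure how much grey they can stabilize. The first-order relations (5) below appear in [4] for $p=1$. Stream functions, which we use for (b), are a classical tool in the design of plane conductors [6].

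Section 2 proves (a). Section 3 proves (b) and gives the counterexamples. Section 4 discusses the hypotheses.

## 2 Local solutions on networks

We begin with two lemmas that will also serve for finite elements.

**Assumption 1.** *There is a linear space of* flows $F=(F_1,\dots,F_n)$, *each $F_i$ lying in a Euclidean space, and a nonzero linear functional* val *on it, such that*

$$f(y)=\min\Big\{\sum_i |F_i|^2/y_i \;:\; \operatorname{val}F=1\Big\}. \tag{4}$$

*Here $0/0=0$ and $a/0=\infty$ for $a>0$.*

Then $f$ is convex, lower semicontinuous, nonincreasing and homogeneous of degree $-1$. In particular, $f(\hat x)\le g_p(x)$.

Let $x$ be a local solution for an exponent $p\ge1$. Let $I_0$, $I_1$, $I_+$ be the sets of indices with $x_i=0$, $x_i=1$ and $0<x_i<1$. Put $J=g_p(x)$, and let $F$ attain (4) for $y=x^p$. A flow is *admissible* if it vanishes on $I_0$. From now on, sums over flows omit $I_0$.

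The function $g_p$ is smooth in the positive variables, with $\partial_ig_p=-p|F_i|^2x_i^{-p-1}$. So there is a multiplier $\lambda\ge\mu$, equal to $\mu$ if $\sum x_i<V$, such that $p|F_i|^2x_i^{-p-1}$ equals $\lambda$ on $I_+$ and is at least $\lambda$ on $I_1$. Put $\tau=\sqrt{\lambda/p}$.

If $\tau=0$, which requires $\mu=0$, then $F$ vanishes on $I_+$ and raising the exponent does not increase $g_p(x)$. If $\tau>0$, define

$$Z=F/\tau,\quad z_i=|Z_i|,\quad r_i=x_i^{-p},\quad W=\sum_{I_+}x_i,\quad U=J/\tau,\quad E=J/\tau^2,\quad c=\frac{p-1}{p+1}.$$

The first-order conditions become

$$z_i=x_i^{(p+1)/2}\ \text{ and }\ r_iz_i^2=x_i\ \text{ on }I_+,\qquad z_i\ge1\ \text{ on }I_1. \tag{5}$$

Consequently,

$$E=W+\sum_{I_1}z_i^2\ge\sum_ix_i,\qquad \mu/p\le\tau^2\le\max\{J/V,\mu\}. \tag{6}$$

Since $F$ attains (4), every admissible flow $\xi$ satisfies

$$\sum_i r_i\langle Z_i,\xi_i\rangle=U\operatorname{val}\xi. \tag{7}$$

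Using $F$ as a trial flow, we also get

$$g_{p+\Delta}(x)\le\tau^2\Big(\sum_{I_1}z_i^2+\sum_{I_+}x_i^{1-\Delta}\Big)\qquad(\Delta\ge0). \tag{8}$$

For an admissible $\xi$ and $i\in I_+$, write $\xi_i=\eta_iZ_i+\xi_i^\perp$ with $\xi_i^\perp$ orthogonal to $Z_i$. Define the linear functional

$$G(\xi)=\sum_{I_+}r_i\langle Z_i,\xi_i\rangle=\sum_{I_+}x_i\eta_i.$$

**Lemma 1.** *Suppose that Assumption 1 holds, $p>1$, $\tau>0$ and $I_+\ne\emptyset$. Then every admissible flow $\xi$, of any value, satisfies*

$$c\sum_{I_+}x_i\eta_i^2\le\sum_{I_+}r_i|\xi_i^\perp|^2+\sum_{I_1}|\xi_i|^2+\frac{2G(\xi)^2}{W}.$$

*Proof.* Let $h_i=2(\eta_i-G(\xi)/W)/(p+1)$ on $I_+$, and $h_i=0$ elsewhere. Then $\sum x_ih_i=0$. For small $|t|$, the point $y_i(t)=x_i(1+th_i)$ is feasible and has the same volume as $x$, so $g_p(y(t))\ge J$.

The flow $Z+t\xi$ has value $(1+at)/\tau$, where $a=\tau\operatorname{val}\xi$. By (4),

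$$H(t)\equiv\sum_i\frac{|Z_i+t\xi_i|^2}{y_i(t)^p}\ge(1+at)^2E\ge(1+2at)E,$$

with equality at $t=0$. Hence $H''(0)\ge0$. By (5),

$$\begin{aligned}\tfrac12H''(0)&=\sum_ir_i|\xi_i|^2-2p\sum_{I_+}x_i\eta_ih_i+\frac{p(p+1)}2\sum_{I_+}x_ih_i^2\\&=\sum_ir_i|\xi_i|^2-(1+c)\Big(\sum_{I_+}x_i\eta_i^2-\frac{G(\xi)^2}W\Big).\end{aligned}$$

On $I_+$ we have $r_i|\xi_i|^2=x_i\eta_i^2+r_i|\xi_i^\perp|^2$. Since $c<1$, the claim follows. □

Lemma 1 says nothing at $p=1$, so the first step of the continuation needs its own estimate.

**Lemma 2.** *Suppose that Assumption 1 holds, $0<\varepsilon\le1$ and $p_1-1\le\varepsilon/L$. Then $\Phi_{p_1}(x(p_1))\le e^{2\varepsilon}(f^*+\mu V)$.*

*Proof.* Take $x=x(1)$, so that $\Phi_1(x)\le f^*+\mu V$. The case $\tau=0$ is immediate. Otherwise put $\Delta=p_1-1$. The inequalities of Hölder and Young give

$$\sum_{I_+}x_i^{1-\Delta}\le(n/V)^\Delta V^\Delta W^{1-\Delta}\le e^\varepsilon(W+\varepsilon V).$$

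By (6), $\tau^2V\le f^*+\mu V$. So (8) gives $\Phi_{p_1}(x)\le e^\varepsilon(1+\varepsilon)(f^*+\mu V)$, and (3) finishes the proof. □

We now specialize to networks.

**Assumption 2.** *The elements are the edges of a connected graph with two distinguished nodes, the source and the sink. Parallel edges are allowed. The function $f(y)$ is the effective resistance between these nodes when edge $i$ has conductance $y_i$.*

By Thomson's principle, Assumption 1 holds with scalar currents $F_i$ conserved at all other nodes, and $\operatorname{val}F$ is the net current leaving the source. If $V$ is at least the distance $d$ between the terminals, then $f^*\le d$. Therefore $V/f^*$ is large whenever $V/d$ is large.

The next lemma is the central estimate. Put $v(t)=(t-\lfloor t\rfloor)(\lceil t\rceil-t)$.

**Lemma 3.** *Suppose that Assumption 2 holds, $p>1$ and $\tau>0$. Then*

$$c\sum_{I_+}x_i\Big(\frac1{z_i}-1\Big)\le\sum_{I_1}v(z_i)+6U. \tag{9}$$

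*Proof.* We may assume $I_+\neq\emptyset$. Delete the edges of $I_0$ and orient the others along the current, so that $Z_i=z_i>0$.

The number $r_iz_i$ is the drop of a potential along edge $i$. It is at least 1 by (5), and the total drop from source to sink is $U$. Thus there are no directed cycles, and every edge lies on a directed path from source to sink. It follows that a directed path from the source has at most $U$ edges, and that its incidence vector $\pi$ satisfies $0\le G(\pi)\le U$.

Put $q_i=cr_i$ on $I_+$ and $q_i=-1$ on $I_1$. Lemma 1 reads

$$Q(\xi)\equiv\sum_iq_i\xi_i^2\le2G(\xi)^2/W, \tag{10}$$

and (9) is the inequality $\sum q_iv(z_i)\le6U$.

Merge the source and the sink into one node, so that the admissible flows become the circulations. Consider the polytope of circulations $Y$ with

$$\lfloor z_i\rfloor\le Y_i\le\lceil z_i\rceil\ \text{ for all } i,\qquad G(Y)=W.$$

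It contains $Z$, so $Z=\sum_j\alpha_jY^j$ is a convex combination of its vertices. Between consecutive integers, $v$ is quadratic with leading coefficient $-1$. Hence

$$\sum_j\alpha_j(Y_i^j-z_i)^2=v(z_i)-\sum_j\alpha_jv(Y_i^j).$$

By (10), $Q(Y^j-Z)\le0$ for every $j$. Multiplying the last identity by $q_i$ and summing, we see that it suffices to prove

$$\sum_iq_iv(Y_i)\le6U\quad\text{for every vertex }Y. \tag{11}$$

Let $A$ be the set of edges on which $Y$ is not an integer, and assume $A\ne\emptyset$. By conservation, no node has degree one in $A$. The circulations supported on $A$ form a space of dimension at most one. Otherwise a nonzero one would be annihilated by $G$, and $Y$ would not be a vertex. Therefore $A$ is a single cycle, possibly a loop.

Let $\gamma$ be its signed incidence vector. By conservation, $\gamma_iY_i$ is constant modulo 1 on $A$. So $v(Y_i)$ has a constant value $\rho\le1/4$ on $A$, and the left side of (11) is $\rho Q(\gamma)$. Since $Y\ge0$, we have $\rho\le Y_i$ on $A$, and hence

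$$\rho\,|G(\gamma)|\le G(Y)=W. \tag{12}$$

To bound $Q(\gamma)$, we reverse part of the cycle so as to make $G$ small. Let $u_0,\dots,u_m=u_0$ be its nodes, and let $\gamma^j$ be the restriction of $\gamma$ to its first $j$ edges. For each node $u$ of the cycle, fix a directed path $\pi_u$ from the source to $u$, taking $\pi_u=0$ for the merged node. The vectors

$$\xi^j=\gamma-2(\pi_{u_0}+\gamma^j-\pi_{u_j})$$

are circulations, with $\xi^0=\gamma$ and $\xi^m=-\gamma$.

Suppose that the $j$-th edge of the cycle is edge $i$, oriented from $a$ to $b$, and let $e_i$ be its unit vector. Then $\xi^j-\xi^{j-1}=\pm2(\pi_a+e_i-\pi_b)$. Both $\pi_a+e_i$ and $\pi_b$ are directed paths from the source, possibly empty. So $G(\xi^j)$ moves from $G(\gamma)$ to $-G(\gamma)$ in steps of size at most $2U$. Choosing $\xi=\xi^j$ with $|G(\xi^j)|$ minimal, we obtain

$$|G(\xi)|\le\min\{U,|G(\gamma)|\}.$$

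The entries of $\xi$ on $A$ are odd integers, so $\xi_i^2\ge\gamma_i^2$ for all $i$. Equality holds off the paths $\pi_{u_0}$ and $\pi_{u_j}$. These paths have at most $2U$ edges in total, and on them $\xi_i^2\le\gamma_i^2+8$. Since $q_i>0$ on $I_+$ and $q_i=-1$ on $I_1$, (10) gives

$$Q(\gamma)\le Q(\xi)+16U\le\frac{2U|G(\gamma)|}W+16U.$$

By (12), $\rho Q(\gamma)\le2U+4U$. This proves (11). □

The first consequence is a rounding theorem for all local solutions, however they were found.

**Theorem 1.** *Suppose that Assumption 2 holds, $p>1$ and $\mu>0$. Let $x$ be a local solution of (2). Then $U\le g_p(x)\sqrt{p/\mu}$ and*

$$\sum_i(\hat x_i-x_i)\le\frac{V+24U}{2(p-1)}.$$

*If $p=3$, the right side can be replaced by $0.147\,(V+24U)$.*

*Proof.* The bound on $U$ follows from (6). By (5) and Bernoulli's inequality, on $I_+$ we have

$$c\,x_i(1/z_i-1)\ge c\,x_i\,\frac{p+1}2\,(1/x_i-1)=\frac{p-1}2(1-x_i).$$

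Since $v\le1/4$ and $|I_1|\le V$, Lemma 3 gives the first estimate.

For $p=3$, Lemma 3 gives $\sum_{I_+}2(1/x_i-x_i)\le|I_1|+24U$. Moreover,

$$1-t\le0.147\,\big(t+2(1/t-t)\big)\qquad(t>0),$$

because $0.853t^2-t+0.294$ has negative discriminant. Sum this over $t=x_i$, $i\in I_+$, and use $W+|I_1|\le V$. □

The second consequence is that the objective grows slowly along the continuation. We call the exponents *$\varepsilon$-spaced* if

$$p_1-1\le\varepsilon/L,\qquad p_{k+1}-1\le(1+\varepsilon)(p_k-1)\quad(k\ge1).$$

A fixed exponent can be reached in $O(\varepsilon^{-1}\log(L/\varepsilon))$ such steps.

**Theorem 2.** *For each $P>1$ there are $\varepsilon_0,C>0$, depending only on $P$, with the following property. Suppose that Assumption 2 holds and*

$$0<\varepsilon\le\varepsilon_0,\qquad V\ge f^*/\varepsilon^3,\qquad0\le\mu\le\varepsilon f^*/V.$$

*Then every continuation with $\varepsilon$-spaced exponents ending at $P$ satisfies*

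$$\Phi_P(x(P))\le(1+C\varepsilon)\big(P+\sqrt{P^2-1}\big)^{0.285}f^*.$$

*Proof.* We first record an elementary inequality. The maximum of $w^2/(e^w-1)$ over $w>0$ is attained at the root $w_0=1.5936\ldots$ of $w=2(1-e^{-w})$, and equals $w_0(2-w_0)<0.648$. So $\log(1+t)\le\kappa\sqrt t$ for $t\ge0$, where $\kappa=\sqrt{0.648}$. For $0<s\le1/2$ and $w=\log(1+t)$, Hölder's inequality gives

$$\frac{(1+t)^s-1}s=\int_0^we^{su}\,du\le w^{1-2s}\Big(\int_0^we^{u/2}\,du\Big)^{2s}\le(\kappa\sqrt t)^{1-2s}(2\sqrt t)^{2s}\le\kappa e^{2s}\sqrt t. \tag{13}$$

Consider a step from $p=p_k$ to $p'=p_{k+1}$, with $k\ge1$. Put $x=x(p)$ and suppose that $\tau>0$. Let $t_i=1/z_i-1$ and $s=2(p'-p)/(p+1)$. Then $s\le2\varepsilon\le1/2$ if $\varepsilon_0\le 1/4$.

For $z\ge1$ we have $v(z)\le z^2/8$. Indeed, $z^2-8v(z)=(3z-4)^2$ on $[1,2]$, and $v\le1/4$ everywhere. So Lemma 3 and (6) give

$$\sum_{I_+}x_it_i\le\frac{E-W+48U}{8c}.$$

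Since $U=\tau E$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities yield

$$\sum_{I_+}x_i\sqrt{t_i}\le\sqrt{\frac{W(E-W+48U)}{8c}}\le\frac{E(1+48\tau)}{2\sqrt{8c}}.$$

By (5), $x_i^{-(p'-p)}=(1+t_i)^s$. Combining (8) and (13), and using $\kappa/\sqrt8<0.285$, we obtain

$$g_{p'}(x)-J\le0.285\,e^{4\varepsilon}(1+48\tau)\,\frac{p'-p}{\sqrt{p^2-1}}\,J. \tag{14}$$

This also holds if $\tau=0$. The spacing of the exponents implies

$$\frac{p'-p}{\sqrt{p^2-1}}\le(1+\varepsilon)(\operatorname{arcosh}p'-\operatorname{arcosh}p).$$

Let $a=0.285\,e^{4\varepsilon}(1+48\varepsilon)(1+\varepsilon)$. We claim that

$$\Phi_{p_k}(x(p_k))\le\exp(3\varepsilon+a\operatorname{arcosh}p_k)\,f^*\qquad(k\ge1). \tag{15}$$

For $k=1$ this follows from Lemma 2. Choose $\varepsilon_0$ so small that the right side of (15) is at most $f^*/\varepsilon$ whenever $p_k\le P$. If (15) holds for $k$, then (6) gives $\tau\le\varepsilon$, and (14) and (3) give (15) for $k+1$.

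Finally, $a=0.285+O(\varepsilon)$ and $\operatorname{arcosh}P=\log(P+\sqrt{P^2-1})$. □

We can now state the guarantee for the customary exponent.

**Theorem 3.** *There are absolute constants $\varepsilon_0,C>0$ such that, under Assumption 2, the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) Let $V\ge f^*/\varepsilon^3$ and $\mu=\varepsilon f^*/V$. If $x$ is the result of any continuation with $\varepsilon$-spaced exponents ending at 3, then*

$$f(\hat x)\le(1.653+C\varepsilon)f^*,\qquad\sum_i\hat x_i\le(1.147+15\varepsilon)V.$$

*(ii) Let $V\ge2f^*/\varepsilon^3$. If the procedure in (i) is applied to the problem with volume $V/1.148$, then $\hat x$ is feasible for the original problem (1) and $f(\hat x)\le1.9f^*$.*

*Proof.* Since $(3+\sqrt8)^{0.285}<1.653$, Theorem 2 gives the first bound in (i). It also gives $J\le2f^*$ for small $\varepsilon_0$. Hence

$$U\le2f^*\sqrt{3V/(\varepsilon f^*)}\le4\varepsilon V,$$

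and Theorem 1 gives the second bound.

By homogeneity, dividing the volume by 1.148 multiplies $f^*$ by at most 1.148. Since $1.148^2<2$, part (i) applies to the reduced problem. As $1.148\times1.653<1.9$, part (ii) follows for small $\varepsilon_0$. □

## 3 Pixel meshes and counterexamples

### 3.1 Bilinear finite elements

**Assumption 3.** *A rectangle is divided into $n$ equal square pixels, and pixel $i$ has conductivity $y_i$. Two disjoint closed arcs of the boundary, each a union of pixel sides, are the electrodes. The rest of the boundary is insulated. The number $1/f(y)$ is the minimum of $\int y|\nabla u|^2$ over continuous piecewise bilinear functions equal to 1 on the first electrode and 0 on the second.*

Let $K_0$ be the $4\times4$ element matrix, which does not depend on the pixel size. By duality, Assumption 1 holds as follows. The vector $F_i$ consists of four corner currents with sum zero, and $|F_i|^2=F_i^TK_0^+F_i$, where $K_0^+$ is the pseudoinverse. The currents balance at each node outside the electrodes, and $\operatorname{val}F$ is the total current from the first electrode.

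Since the rectangle is simply connected, the flows are exactly the vectors $D\psi$ described as follows. The *stream function* $\psi$ assigns a number to each pixel side and is constant on each of the two insulated arcs. The vector $D_i\psi$ lists the differences between consecutive sides of pixel $i$. The value of the flow is the difference of the two constants. Moreover, $|D_i\psi|$ is comparable, with absolute constants, to the oscillation of $\psi$ over the four sides of pixel $i$.

The terms $\xi_i^\perp$ in Lemma 1 no longer vanish, so the proof of Lemma 3 is not available. Instead, write $Z=D\psi$ and observe that $D(\chi\circ\psi)$ is admissible for every function $\chi:\mathbb R\to\mathbb R$. This flow is nearly parallel to $Z$ on each pixel where $\chi$ is nearly affine. In this subsection, $C$ denotes absolute constants, which may change from line to line.

**Lemma 4.** *There are absolute constants $\sigma,\beta\in(0,1/2]$ and $C$ such that, under Assumption 3, every local solution with $p>1$ and $\tau>0$ satisfies*

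$$\sum_{I_+}x_i^{1-\sigma(p-1)}\le C\Big(\sum_ix_i+\tau^\beta E\Big).$$

*Proof.* Assume $I_+\neq\emptyset$. We first control the last term in Lemma 1. Define $m(a)=G(D\mathbf 1_{\{\psi>a\}})$ for $a\in\mathbb R$. This function is bounded and has compact support. For locally absolutely continuous $\chi$,

$$G(D(\chi\circ\psi))=\int\chi'(a)m(a)\,da,\qquad\text{and}\qquad\int|m|\le C\sum_{I_+}r_iz_i^2=CW. \tag{16}$$

For $b\in\mathbb R$, let $\chi_b$ be a primitive of $|a-b|^{-\beta}$. Consider a pixel with $z_i>0$. Let $T$ be the interval spanned by its four values of $\psi$, and put $M=|T|+\operatorname{dist}(b,T)$. On $T$ the function $M^\beta\chi_b'$ is at least 1, and its mean is at most $2^\beta/(1-\beta)$. Hence

$$|M^\beta D_i(\chi_b\circ\psi)-Z_i|\le C\beta z_i.$$

Fix $\beta\le 1/2$ so small that this implies $\langle Z_i,D_i(\chi_b\circ\psi)\rangle\ge0$ for all $i$ and $b$.

The value of $D(\chi_b\circ\psi)$ is the integral of $\chi_b'$ over an interval of length $1/\tau$. So it is at most $C\tau^{\beta-1}$. By (7) and (16),

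$$0\le\int m(a)|a-b|^{-\beta}\,da\le CU\tau^{\beta-1}=C\tau^\beta E.$$

Let $\widehat m$ be the Fourier transform of $m$. The transform of $|a|^{-\beta}$ is a positive multiple of $|\omega|^{\beta-1}$, so

$$\int_0^\infty|\widehat m(\omega)|^2\omega^{\beta-1}\,d\omega=C\iint\frac{m(a)m(b)}{|a-b|^\beta}\,da\,db\le CW\tau^\beta E. \tag{17}$$

Now let $\omega\ge1$ and consider the two flows $D(\cos\omega\psi)/\omega$ and $D(\sin\omega\psi)/\omega$. On each pixel they have norm at most $C/\omega$. Let $\psi_i$ be one of the four values of $\psi$ on pixel $i$. By Taylor's formula, the two flows differ there by at most $C\omega z_i^2$ from $-\sin(\omega\psi_i)Z_i$ and $\cos(\omega\psi_i)Z_i$, respectively. This has two consequences on $I_+$:

- For each flow, $r_i|\xi_i^\perp|^2\le Cx_i\min\{\omega z_i,1/(\omega z_i)\}^2$.
- There is an absolute $\alpha\in(0,1)$ such that the two values of $\eta_i^2$ add up to at least $1/4$ whenever $\omega z_i\le\alpha$.

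By (16), the two values of $G^2$ add up to $|\widehat m(\omega)|^2$. Adding the two instances of Lemma 1, we get

$$\frac c4\sum_{i\in I_+,\ \omega z_i\le\alpha}x_i\le C\sum_{I_+}x_i\min\Big\{\omega z_i,\frac1{\omega z_i}\Big\}^2+\frac{C|I_1|}{\omega^2}+\frac{2|\widehat m(\omega)|^2}W.$$

Let $0<s\le\beta$ and $S=\sum_{I_+}x_iz_i^{-s}$. Multiply by $s\omega^{s-1}$ and integrate over $\omega\ge1$. The left side becomes

$$\frac c4\sum_{I_+}x_i\max\{(\alpha/z_i)^s-1,0\}\ge\frac c4(\alpha S-W).$$

On the right we use (17) and

$$\int_0^\infty\omega^{s-1}\min\{\omega z,1/(\omega z)\}^2\,d\omega\le2z^{-s}.$$

This gives, for an absolute constant $C_0$,

$$\frac c4(\alpha S-W)\le C_0\,s\,\big(S+|I_1|+\tau^\beta E\big).$$

Choose $s=2\sigma c$, where $2\sigma=\min\{\beta,\alpha/(8C_0)\}$. The term in $S$ on the right is then absorbed, and $S\le C(W+|I_1|+\tau^\beta E)$. By (5), $z_i^{-s}=x_i^{-\sigma(p-1)}$, which completes the proof. □

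**Theorem 4.** *There is an absolute constant $C$ such that the following holds under Assumption 3, with $\mu=f^*/V$.*

*(i) Let $p\ge C$, $A\ge1$ and $V\ge(Ap)^Cf^*$. Every local solution of (2) with $g_p(x)\le Af^*$ satisfies $\sum\hat x_i\le(1+C/p)V$.*

*(ii) Let $P\ge C$ and $V\ge(LP)^Cf^*$. Use the exponents $p_k=1+(1+\sigma)^{k-1}/L$, $k\ge1$, and stop at the first $p_K\ge P$. The result $x$ of any continuation with these exponents satisfies*

$$f(\hat x)\le(LP)^Cf^*,\qquad\sum_i\hat x_i\le(1+C/P)V.$$

*Proof.* (i) By (6), $\tau^2\le Af^*/V$ and $E\le pAV$. Thus $\tau^\beta E\le V$ if $V\ge(Ap)^{4/\beta}f^*$. If $p\ge2+2/\sigma$, then on $I_+$

$$x_i^{1-\sigma(p-1)}\ge x_i^{-\sigma p/2}\ge\frac{\sigma p}2(1-x_i).$$

Lemma 4 now gives $\sum_{I_+}(1-x_i)\le CV/p$.

(ii) Lemma 2, with $\varepsilon=1$, gives $\Phi_{p_1}(x(p_1))\le2e^2f^*$. Suppose that $k\ge1$ and $\Phi_{p_k}(x(p_k))\le V$. Then $\tau\le1$ at $x(p_k)$, by (6).

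Since $p_{k+1}-p_k=\sigma(p_k-1)$, we can combine (8), Lemma 4 and (6) to get $g_{p_{k+1}}(x(p_k))\le C_1g_{p_k}(x(p_k))$, with $C_1\ge1$ absolute. By (3), the objective grows by at most the factor $C_1$ in this step.

We have $K-1\le1+\log(LP)/\log(1+\sigma)$. So $2e^2C_1^{K-1}\le A\equiv(LP)^{C_2}$, with $C_2$ absolute. If $V\ge Af^*$, induction gives $\Phi_{p_k}(x(p_k))\le Af^*$ for all $k\le K$. This bounds $f(\hat x)$.

Finally, $P\le p_K\le2P$. After enlarging $C$, part (i) applies and bounds the volume. □

Applying (ii) with volume $V/2$ gives a feasible point of (1), and this changes $f^*$ and $L$ by at most a factor 2.

The hypothesis on $V$ holds on all sufficiently fine meshes when the rectangle, the electrodes, $P$ and the volume fraction $\theta=V/n$ are fixed. Indeed, $V$ tends to infinity, while $f^*\le f(1,\dots,1)/\theta$ and $f(1,\dots,1)$ is at most the exact resistance of the rectangle.

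### 3.2 Continuation cannot be skipped

Let $V\ge2$ be an integer. Join the terminals by $V^2$ parallel edges and by one path of $V$ edges. Then $f^*=1/V$, and this value is attained by a 0–1 design. Let $0\le\mu\le f^*/V$.

The design consisting of the long path is a local solution for every $p>1$. To see this, remove a small total amount $a$ of material from the path. Its resistance increases by at least $pa$, the parallel edges can acquire conductance at most $a^p$, and the price saved is at most $\mu a$. So the objective increases. This local solution has resistance $V=V^2f^*$.

Now put density $1/V$ on each parallel edge. This design solves (2) for $p=1$, and its value of $g_3$ is also $V$. So (3) allows a single step from $p=1$ to $p=3$ to end on the long path. Neither local optimality nor a start from the convex solution is enough to bound the error.

### 3.3 A counterexample in elasticity

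Consider the unit square in plane stress, divided into $n$ pixels, under a unit normal traction on its boundary. Pixel $i$ has Young's modulus $y_i$ and Poisson ratio $\nu\in[0,1/2)$. Let $f(y)$ be the exact compliance. Let $V=\theta n$ with $0<\theta<1$, and let $0\le\mu\le f^*/V$.

The complementary energy density for unit modulus is

$$|T|^2=(\operatorname{tr}T)^2-2(1+\nu)\det T.$$

For the uniform design $x_i=\theta$, the stress is the identity matrix $I$. All derivatives $\partial_ig_p$ are equal, and the first-order conditions hold for every $p$. For $p=1$ this design is therefore a global solution.

Let $T$ be a divergence-free stress with zero boundary traction. It has an Airy function in $H_0^2$, so $\int\det T=0$ and $\int\operatorname{tr}T=0$. Also, $|I|^2=2(1-\nu)$ and $\langle I,T\rangle=(1-\nu)\operatorname{tr}T$. For $x_i=\theta(1+th_i)$, the coefficient of $t^2$ in $\theta^pg_p(x)$ is therefore

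$$\min_T\int\Big[(\operatorname{tr}T)^2-2p(1-\nu)h\operatorname{tr}T+p(p+1)(1-\nu)h^2\Big]\ge p(1-\nu)(1+p\nu)\int h^2.$$

So the uniform grey design is a strict local solution for every $p$ and every $n$. Continuation may remain there forever, with $g_p(x)=\theta^{1-p}f^*$ and $\sum\hat x_i=V/\theta$. Since $f^*$ does not depend on $n$, both parts of Theorem 4 fail for this problem.

## 4 Final remarks

For the conductors studied here, the global solutions required in [7, 9] can be replaced by local ones, with a bounded loss and an exponent that does not depend on the number of elements. The hypotheses play the following roles.

(a) At each subproblem, only (3) and the first- and second-order necessary conditions in the positive variables are used.

(b) The first increment of the exponent is of order $1/L$ or smaller, and afterwards $p-1$ may grow geometrically. Section 3.2 shows that some restriction on the increments is necessary.

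(c) The price $\mu$ keeps the multiplier away from zero. Without it, leftover material may be spread thinly over a very long path, which is expensive to round up. Theorem 2 does not need it.

(d) The scalar nature of the problem is used through circulations in Lemma 3 and through compositions of the stream function in Lemma 4. By Section 3.3, Assumption 1 alone is not enough.

The constants are not claimed to be sharp. The thresholds on $V/f^*$ given by the proofs are very large, and the constant in Theorem 4 has not been computed. The theorems do not cover distributed sources, a weakly conducting void, filters or three-dimensional finite elements. It is also open whether the factor $L^C$ in Theorem 4 can be removed, possibly by using another of the interpolation families admitted in [7].

## References

[1] J. R. Banavar, F. Colaiori, A. Flammini, A. Maritan and A. Rinaldo. Topology of the fittest transportation network. *Physical Review Letters* 84, 4745–4748 (2000).

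[2] M. P. Bendsøe. Optimal shape design as a material distribution problem. *Structural Optimization* 1, 193–202 (1989).

[3] M. Burger, J. Haskovec, P. Markowich and H. Ranetbauer. A mesoscopic model of biological transportation networks. arXiv:1806.00120 (2018).

[4] P. H. Chan, L. C. Lau, A. Schild, S. C. Wong and H. Zhou. Network design for s-t effective resistance. arXiv:1904.03219 (2019).

[5] M. Durand. Structure of optimal transport networks subject to a global constraint. *Physical Review Letters* 98, 088701 (2007).

[6] R. V. Kohn and G. Strang. Optimal design and relaxation of variational problems, I. *Communications on Pure and Applied Mathematics* 39, 113–137 (1986).

[7] J. M. Martínez. A note on the theoretical convergence properties of the SIMP method. *Structural and Multidisciplinary Optimization* 29, 319–323 (2005).

[8] I. P. A. Papadopoulos. Numerical analysis of the SIMP model for the topology optimization problem of minimizing compliance in linear elasticity. arXiv:2211.04249 (2022).

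[9] A. Rietz. Sufficiency of a finite exponent in SIMP (power law) methods. *Structural and Multidisciplinary Optimization* 21, 159–163 (2001).

[10] M. Stolpe and K. Svanberg. On the trajectories of penalization methods for topology optimization. *Structural and Multidisciplinary Optimization* 21, 128–139 (2001).

[11] M. Stolpe and K. Svanberg. An alternative interpolation scheme for minimum compliance topology optimization. *Structural and Multidisciplinary Optimization* 22, 116–124 (2001).

[12] M. Zhou and G. I. N. Rozvany. The COC algorithm, part II: Topological, geometrical and generalized shape optimization. *Computer Methods in Applied Mechanics and Engineering* 89, 309–336 (1991).
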